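# Delete a State, Find a Subformula: A Short Proof That Uncertainty Is Exponentially More Succinct than Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic ATLH extends alternating-time temporal logic with modalities for an agent's Hartley uncertainty. Tabatabaei and Jamroga proved that it is as expressive as ATLK, the extension with knowledge operators, but exponentially more succinct. Their proof analyses a formula size game.

We give a short, direct proof, using their formulas and essentially their models. In these models, the shortest subformula that notices the deletion of a state identifies that state. Hence every ATLK formula expressing maximal uncertainty about $n$ propositions has at least $2^n$ distinct modal subformulas. A further count shows that the shortest such formula has length $\Theta(n2^n)$, whereas length $n+1$ suffices in ATLH.

## 1 Introduction

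Requirements on multi-agent systems often limit what an observer may learn. For instance, a voting protocol may have to leave a coercer unable to exclude any combination of answers to $n$ referendum questions. The logic ATLH of Tabatabaei and Jamroga [12] expresses this condition by the formula
$$\varphi_n=\mathcal H_a^{=n}\{p_1,\dots,p_n\},$$
read "agent $a$ has $n$ bits of uncertainty about $p_1,\dots,p_n$". With knowledge operators, one can say the same by listing all $2^n$ combinations and declaring each of them possible. The main theorem of [12] states that exponential length cannot be avoided in ATLK.

We prove that theorem by one short lemma. Take a model with one state for each combination, and delete a state $t$. A formula equivalent to $\varphi_n$ must change its truth value. Its shortest subformula that changes must say "$\chi$ holds everywhere", for some $\chi$ that fails only at $t$. Different states therefore need different subformulas.

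The proof is self-contained and covers the full language of ATLK, under both the objective and the subjective semantics of ability. The bound $2^n$ persists when repeated subformulas are stored only once. For ordinary formula length, the lemma also improves the bound of [12] from $2^n$ to the optimal order $n2^n$.

**Related work.** The only earlier proof of the theorem that we know is the one in [12]. It reduces ATLK to epistemic logic, invokes the characterization of formula length by games [1, 6], and follows six types of game positions through four kinds of moves. We take from it the formulas $\varphi_n$, the models, the observation that self-loops trivialize temporal operators, and the translations of Section 4. Our lemma replaces the game theorem and the case analysis.

Jaakkola, Kuusisto and Vilander [9, Lemma 3.3] had already studied the property "all valuations occur" in propositional logic with the universal modality. Using another game, they obtained the exact size $(2n+1)2^n-1$ for that logic. Section 5.3 reaches the same number as a lower bound for ATLK, by counting leaves.

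The principle behind our lemma is classical. Ladner's small model argument for S5 [10] (see also [7]) keeps one witness state per modal subformula. After the temporal operators are trivialized, it too would give an exponential bound here. Related arguments bound the number of modal operators [3, 8] and the size of interpolants [4, Section 9], [5, Section 6]. Our lemma is a one-state version of this principle. It builds no submodel depending on the formula, and it says what each of the required subformulas must express.

## 2 Logics of Ability, Knowledge and Uncertainty

We recall the definitions from [12], which build on [2, 11].

### 2.1 Syntax

Fix a finite nonempty set $Agt$ of agents and a countably infinite set of atoms. Both logics have the constructs
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle X\varphi\mid\langle\!\langle A\rangle\!\rangle G\varphi\mid\langle\!\langle A\rangle\!\rangle\,\varphi\,\mathcal U\varphi,$$
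where $A\subseteq Agt$. **ATLK** adds $\mathcal K_a\varphi$ for $a\in Agt$. **ATLH** instead adds $\mathcal H_a^{\otimes m}\beta$, where $\beta$ is a finite nonempty set of formulas, $m\in\mathbb R$, and $\otimes\in\{<,\le,=,\ge,>\}$.

We treat a strategic modality together with its temporal operator as a single operator. The *arguments* of a formula are its immediate subformulas. All non-Boolean operators are called *modal*.

### 2.2 Semantics

A *concurrent epistemic game model* consists of:

- a nonempty set of states and a valuation of the atoms;
- for each agent $a$, an equivalence relation $\sim_a$ on states, with classes $[q]_a$;
- for each agent and state, a nonempty set of available actions;
- a transition function, which maps a state and a tuple of available actions, one per agent, to a state.

A *strategy* for $a$ selects an available action at each state, and selects the same action at $\sim_a$-related states. Atoms and Boolean connectives have their usual meaning. On a path, $X$, $G$ and $\mathcal U$ mean "next", "always" and strong "until". The remaining clauses are:

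- $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$ iff the members of $A$ have strategies such that $\gamma$ holds on every path that follows them and starts in $I_A(q)$.
- $M,q\models\mathcal K_a\varphi$ iff $\varphi$ holds throughout $[q]_a$.
- $M,q\models\mathcal H_a^{\otimes m}\{\alpha_1,\dots,\alpha_k\}$ iff $\log_2 r\otimes m$, where $r$ is the number of different tuples of truth values that $(\alpha_1,\dots,\alpha_k)$ takes on $[q]_a$.

In the *objective* semantics, $I_A(q)=\{q\}$. In the *subjective* semantics, $I_A(q)=\bigcup_{a\in A}[q]_a$ for nonempty $A$, and $I_\emptyset(q)=\{q\}$. Everything below holds for either choice. Two formulas are *equivalent* if they agree at every state of every model.

## 3 Motivating Example

Consider a referendum on two proposals, and let $p_1,p_2$ record a voter's answers. A coercer $c$ is maximally uncertain when $\mathcal H_c^{=2}\{p_1,p_2\}$ holds. In ATLK this reads
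$$\neg\mathcal K_c\neg(p_1\wedge p_2)\ \wedge\ \neg\mathcal K_c\neg(p_1\wedge\neg p_2)\ \wedge\ \neg\mathcal K_c\neg(\neg p_1\wedge p_2)\ \wedge\ \neg\mathcal K_c\neg(\neg p_1\wedge\neg p_2).$$

Take four indistinguishable states, one per ballot, and delete the ballot "yes, no". Only the second conjunct changes its value. It does so because $\neg(p_1\wedge\neg p_2)$ fails at the deleted state and nowhere else. We will see that every equivalent ATLK formula contains such a subformula for every ballot.

## 4 Expressive Power

The notion of succinctness in [12] presupposes that a translation exists, so we first verify this.

**Proposition 1** ([12]). *ATLH and ATLK are equally expressive.*

*Proof.* The formula $\mathcal K_a\varphi$ is equivalent to $\varphi\wedge\mathcal H_a^{=0}\{\varphi\}$.

Conversely, let $\beta=\{\alpha_1,\dots,\alpha_k\}$. For $t\in\{0,1\}^k$, let $\beta_t$ be the conjunction containing $\alpha_i$ if $t_i=1$ and $\neg\alpha_i$ if $t_i=0$. The tuple $t$ occurs on $[q]_a$ iff $\neg\mathcal K_a\neg\beta_t$ holds at $q$. So $\mathcal H_a^{\otimes m}\beta$ is equivalent to
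$$\bigvee_S\Big(\bigwedge_{t\in S}\neg\mathcal K_a\neg\beta_t\ \wedge\ \bigwedge_{t\notin S}\mathcal K_a\neg\beta_t\Big),$$
where $S$ ranges over the nonempty subsets of $\{0,1\}^k$ with $\log_2|S|\otimes m$. An empty disjunction stands for $p\wedge\neg p$. In either direction, apply the replacement from the innermost operators outwards. ∎

## 5 Uncertainty Needs Exponentially Many Knowledge Operators

### 5.1 Length and Succinctness

**Definition 2** (Length). The length $|\varphi|$ is the total weight of the nodes in the parse tree of $\varphi$. A strategic operator with coalition $A$ has weight $|A|+1$. Atoms and all other operators have weight $1$.

**Definition 3** (Succinctness [6, 12]). Suppose that every formula of $L_1$ has an equivalent in $L_2$. Then $L_1$ is *exponentially more succinct* than $L_2$ if there are functions $f,g$, with $f$ strictly increasing and $f=O(g)$, such that for each $n\ge1$ some $L_1$-formula of length $f(n)$ has a shortest $L_2$-equivalent of length $2^{g(n)}$.

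### 5.2 The Main Theorem

Fix an agent $a$, and recall that $\varphi_n=\mathcal H_a^{=n}\{p_1,\dots,p_n\}$ has length $n+1$.

**Theorem 4.** *For every $n\ge1$, every ATLK formula equivalent to $\varphi_n$ has at least $2^n$ distinct modal subformulas. Consequently, ATLH is exponentially more succinct than ATLK.*

**The models.** Let $M$ have the state set $Q=\{0,1\}^n$. The atom $p_i$ holds at $q$ iff $q_i=1$, and all other atoms are false. No agent can distinguish any two states. Every agent has a single action, and every transition is a self-loop. For $t\in Q$, let $M_t$ be $M$ with the state $t$ deleted.

The atoms $p_1,\dots,p_n$ take $2^n$ tuples of values in $M$, and $2^n-1$ in $M_t$. So $\varphi_n$ is true throughout $M$ and false throughout $M_t$.

In these models each agent has exactly one strategy, and the only path from $q$ is $qqq\cdots$. On that path, each of $X\chi$, $G\chi$ and $\chi'\,\mathcal U\chi$ holds iff $\chi$ holds at $q$. Moreover, $I_A(q)$ is either $\{q\}$ or the whole state set. Thus each ATLK operator is of one of two kinds, and behaves in the same way in $M$ and in every $M_t$:

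- A *local* operator gives, at $q$, a fixed Boolean function of the values of its arguments at $q$.
- A *global* operator says that its last argument holds at all states of the model.

The global operators are the $\mathcal K_b$ and, in the subjective semantics, the strategic operators with nonempty coalitions. All others are local. We call a compound formula local or global according to its outermost operator.

Say that a formula *notices* $t$ if its truth values in $M$ and $M_t$ differ at some state other than $t$.

**Lemma 5.** *If an ATLK formula $\psi$ notices $t$, then it has a global subformula $\theta_t$ whose last argument $\chi_t$ is false in $M$ at $t$ and nowhere else.*

*Proof.* Let $\theta_t$ be a shortest subformula of $\psi$ that notices $t$. It is not an atom, since the two valuations agree outside $t$. It is not local, since its arguments do not notice $t$. So it is global. Let $\chi_t$ be its last argument.

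As $\chi_t$ does not notice $t$, we have:

- $\theta_t$ is true in $M$ iff $\chi_t$ holds in $M$ throughout $Q$;
- $\theta_t$ is true in $M_t$ iff $\chi_t$ holds in $M$ throughout $Q\setminus\{t\}$.

These conditions can differ only if $t$ is the unique state of $M$ at which $\chi_t$ fails. ∎

*Proof of Theorem 4.* A formula $\psi$ equivalent to $\varphi_n$ notices every $t\in Q$. The $2^n$ subformulas $\theta_t$ given by Lemma 5 are distinct, because $\theta_t$ determines $t$. In particular, $|\psi|\ge2^n$. By Proposition 1, Definition 3 is satisfied with $f(n)=n+1$ and some $g(n)\ge n$. ∎

**Remark 6.** The argument uses the equivalence of $\psi$ and $\varphi_n$ only on $M$ and the $M_t$. Strategies with memory or perfect information change nothing there, since each agent has one action. One may also add mutual, common or distributed knowledge for nonempty groups, as these operators are global. Finally, the alternative convention $I_\emptyset(q)=\emptyset$ makes $\langle\!\langle\emptyset\rangle\!\rangle\gamma$ always true, and so still local.

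### 5.3 The Size of the Gap

Theorem 4 is now proved. The description of $\chi_t$ in Lemma 5 also gives a sharper bound on length.

**Proposition 7.** *Let $n\ge1$. Every ATLK formula $\psi$ equivalent to $\varphi_n$ contains each of $p_1,\dots,p_n$ at least $2^n$ times. The least length $\ell_n$ of such a formula satisfies*
$$(2n+1)\,2^n-1\ \le\ \ell_n\ \le\ \big(\tfrac52n+3\big)\,2^n-1.$$

*Proof.* For each $t$, fix one occurrence of $\theta_t$ in the parse tree of $\psi$. Assign every leaf to its nearest global ancestor, if it has one.

Suppose that no leaf labelled $p_i$ is assigned to $\theta_t$. Then $\chi_t$ is built by local operators from global formulas and atoms other than $p_i$. In $M$, none of these changes its value when the $i$-th bit of the state is flipped, so neither does $\chi_t$. This is impossible, because $\chi_t$ fails only at $t$. Hence each of the $2^n$ nodes $\theta_t$ is assigned a leaf labelled $p_i$, for every $i$.

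The tree therefore has at least $n2^n$ leaves, and so at least $n2^n-1$ binary nodes, each of weight at least $1$. Each of the $2^n$ nodes $\theta_t$ contributes at least one further unit, since it is either unary or an "until" of weight $|A|+1\ge2$. Adding these counts gives the lower bound.

For the upper bound, let $\beta=\{p_1,\dots,p_n\}$ and take $\bigwedge_{t\in Q}\neg\mathcal K_a\neg\beta_t$, in the notation of Proposition 1. This formula is equivalent to $\varphi_n$. The conjunct for $t$ has length $2n+2$ plus the number of zeros in $t$, which averages $n/2$. A further $2^n-1$ conjunctions join the conjuncts. ∎

## 6 Conclusion

The succinctness theorem of Tabatabaei and Jamroga follows from inspecting the shortest subformula that notices a deleted state. To express maximal uncertainty about $n$ propositions, ATLK needs a separate modal subformula for each valuation, and each of these must mention all $n$ propositions. The formula that lists all valuations is therefore optimal in its number of modal operators and of atom occurrences, and optimal in length up to a constant factor.
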